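# Nonadaptive Distributed Observers for Discrete-Time Multi-Agent Systems of Known Size: Optimal Settling Time and Bounds on the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive distributed observer recovers the state of a linear leader although only the children of the leader know its system matrix. It is a nonlinear system. We show that a linear time-invariant system can do the same on every static leader-rooted digraph, when each follower knows only its label, its neighbors and the number $N$ of followers. We first prove that the least worst-case settling time of such an observer is exactly $\lfloor (N+1)^2/4\rfloor$. A separate, nonconstructive design has order polynomial in $N$. For leaders of fixed dimension at least two, the order must be at least $N-1$, and the least order for anonymous followers is $2^{\Theta(N^2)}$. Finally, under the standard assumptions, we solve the cooperative output regulation problem by a linear time-invariant law, provided that the followers share their unstable zeros and a bound on their orders. The information on the zeros cannot be dropped.

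## I. Introduction

In the cooperative output regulation problem, a group of followers must track references and reject disturbances generated by a leader

$$v(t+1)=Sv(t),\qquad v\in\mathbb R^q. \tag{1}$$

The distributed observer, introduced in continuous time in [1], delivers an estimate $\eta_i$ of $v$ to each follower. It is linear, but every follower uses $S$. The adaptive distributed observer [2] needs $S$ only at the children of the leader. Its discrete-time form, due to Huang [3], is

$$S_i(t+1)=S_i+\mu_1\sum_{j=0}^N a_{ij}(S_j-S_i),\qquad \eta_i(t+1)=S_i\eta_i+\mu_2S_i\sum_{j=0}^Na_{ij}(\eta_j-\eta_i), \tag{2}$$

where $S_0=S$ and $\eta_0=v$. A later version estimates only the minimal polynomial of $S$ [4]. All of these adaptive observers multiply two estimated quantities. In particular, although [3] formulates its problem for linear control laws, the law it constructs is nonlinear.

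This raises a question: *if only the children of the leader know $S$, is adaptation needed at all?* On a known tree it is not, since the children can send predicted values of $v$ for the other followers to relay. On an unknown graph, however, a relayed value may go around a cycle or arrive by several routes, and a linear follower cannot compare time stamps or divide by the number of copies received.

Finite-time consensus methods do not settle the question. The linear schemes studied in [5] choose their weights from the whole graph, and the scheme of [6] uses graph-dependent coefficients that must be supplied or identified. The quadratic time bound of [7] concerns averaging with one scalar state per agent, and does not cover agents with memory.

We make three contributions, all for static graphs.

1. We show that linear time-invariant observers exist when $N$ is known, and we determine their optimal settling time exactly, with no restriction on memory (Theorem 1).
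2. We show that polynomial order suffices. For $q\ge2$, the order must grow with $N$, and it must be exponential in $N^2$ if the followers are anonymous (Theorems 2 and 3).
3. We show that the online solution of the regulator equations in [3] can be replaced by a fixed filter when the unstable zeros and an order bound are shared, but not in general (Theorems 4 and 5).

The proofs borrow tools from combinatorics and complexity theory, which are credited where they are used.

**Notation.** We write $\otimes$ for the Kronecker product, $\sigma(A)$ for the spectrum, $\mathbf 1$ for the all-ones vector, and $\operatorname{col}$ for vertical stacking. The $N\times N$ matrix $\Delta_{ij}$ has a one in position $(i,j)$ and zeros elsewhere. The symbol $[\![\,\cdot\,]\!]$ equals $1$ if the enclosed statement holds and $0$ otherwise. Throughout, $N\ge2$ and
$$T_N=\lfloor (N+1)^2/4\rfloor .$$

## II. Problem Formulation

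The followers are, for $i=1,\dots,N$,

$$\begin{aligned}x_i(t+1)&=A_ix_i+B_iu_i+E_iv,\\ e_i&=C_ix_i+D_iu_i+F_iv,\\ y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v,\end{aligned}\tag{3}$$

with $x_i\in\mathbb R^{n_i}$ and $u_i,e_i\in\mathbb R^{m_i}$. Put
$$\Sigma_i(\lambda)=\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}.$$

A graph $\mathcal G$ is given by nonempty neighbor sets $\mathcal N_i\subseteq\{0,\dots,N\}\setminus\{i\}$, where node $0$ is the leader. Follower $i$ receives data from the nodes in $\mathcal N_i$, and is a *child* if $0\in\mathcal N_i$. There are at most $2^{N^2}$ graphs. We consider control laws

$$u_i=k_i(\psi_i),\qquad \psi_i(t+1)=g_i(\psi_i,y_{mi},\psi_j,y_{mj},\ j\in\mathcal N_i), \tag{4}$$

where $k_i,g_i$ are linear and time-invariant, and the leader supplies only $y_{m0}=v$.

**Problem 1.** Find a law (4) such that, from every initial state, $e_i(t)\to0$ for all $i$, and the closed-loop trajectory is bounded whenever $v$ is. The gains of follower $i$ may depend on the graph only through $N$, $i$ and $\mathcal N_i$. They may depend on $S$ only if $i$ is a child.

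We use the assumptions of [3].

**Assumption 1.** The spectral radius of $S$ is at most $1$.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable and each $(C_{mi},A_i)$ is detectable.

**Assumption 3.** $\det\Sigma_i(\lambda)\ne0$ for all $i$ and all $\lambda\in\sigma(S)$.

**Assumption 4.** The graph is *rooted*: it has a spanning tree whose root is the leader.

Assumption 3 is the rank form of the unique solvability of the regulator equations.

Our main object is the system

$$z_i(t+1)=\Phi_{ii}z_i+\sum_{j\in\mathcal N_i}\Phi_{ij}z_j,\qquad \eta_i=\Gamma_iz_i, \tag{5}$$

where $z_0=v$ and $z_1,\dots,z_N\in\mathbb R^d$. For given $N$ and $q$, consider a rule that assigns the constant real gains $\Phi_{ij},\Gamma_i$ as functions of $(i,\mathcal N_i)$, and also of $S$ if $i$ is a child.

- The rule is a *nonadaptive distributed observer of order $d$* if, for all $S$ and $\mathcal G$ satisfying Assumptions 1 and 4 and all initial states, $\eta_i-v\to0$, and $z_i$ is bounded whenever $v$ is.
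- It has *settling time* $T$ if, in all these cases, $\eta_i(t)=v(t)$ for $t\ge T$.
- It is *anonymous* if $\Phi_{ij}$ is the same for all followers $j\in\mathcal N_i$, and the gains depend on $(i,\mathcal N_i)$ only through $|\mathcal N_i|$ and whether $i$ is a child. With unit weights, (2) has this symmetry.

**Remark 1.** An upper bound on the labels can serve as $N$, since unused labels may be treated as children to whom nobody listens. Also, (5) uses absolute information and exact gains. The internal model principle of [8] concerns relative information, so it does not exclude such an observer.

## III. Nonadaptive Distributed Observer

We first reduce the design to a matrix factorization problem. A graph-dependent $N\times N$ matrix is *local* if its $i$th row depends only on $\mathcal N_i$ and vanishes outside the columns in $\mathcal N_i\cup\{i\}$.

A graph-dependent $N\times N$ matrix $M$ has *size* $(w,\ell)$ if $M=L_1\cdots L_\ell$, where each $L_a$ is a block matrix with local blocks and at most $w$ block rows and block columns. This is an algebraic branching program [9] constrained to follow the links of the network.

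Suppose that several matrices have sizes $(w_k,\ell_k)$. Then:

- their product has size $(\max w_k,\sum\ell_k)$;
- any linear combination with constant coefficients has size $(\sum w_k,\max\ell_k)$.

For the second rule, pad with identity factors to a common length. If this length is one, combine the local matrices directly. Otherwise, place the scaled first factors side by side, the middle factors block diagonally, and the last factors in a column.

Let $\chi\in\{0,1\}^N$ be the indicator vector of the children. We seek $M$ such that

$$M\chi=\mathbf 1\quad\text{on every rooted graph.} \tag{6}$$

**Lemma 1.** Suppose $M$ has size $(w,\ell)$ and satisfies (6). Let the children know $S$ and a matrix $R\in\mathbb R^{p\times q}$. Then there is a system (5) of order at most $p(w\ell+1)$, with nilpotent state matrix, such that
$$\eta_i(t)=Rv(t),\qquad t\ge\ell+1,$$
for every rooted graph, every $S$ and every initial state. Only the children use $S$ and $R$.

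*Proof:* Let $\operatorname{col}(\eta_1,\dots,\eta_N)=\zeta_0$, where
$$\zeta_\ell(t+1)=\chi\otimes RS^{\ell+1}v(t),\qquad \zeta_{a-1}(t+1)=(L_a\otimes I_p)\zeta_a(t),\quad a=1,\dots,\ell .$$
Follower $i$ stores the $i$th $p$-vector of every block of every $\zeta_a$. By locality, this system has the form (5). It is a cascade of delays, so its state matrix is nilpotent. For $t\ge\ell+1$,
$$\zeta_0(t)=M\chi\otimes RS^{\ell+1}v(t-\ell-1)=\mathbf 1\otimes Rv(t).\qquad\Box$$

In the rest of this section, we write $i\to j$ if $i$ is not a child and $j\in\mathcal N_i$. These arcs point against the flow of data, and no arc leaves a child. In a rooted graph, a child can be reached from every follower.

**Lemma 2.** For some $w$, there is a matrix of size $(w,T_N-1)$ satisfying (6).

*Proof:* *Step 1.* Explore a rooted graph from a follower $s$ as follows. If the current node is a child, stop. Otherwise, read its neighbor set and move along the lexicographically first shortest path to the set of unvisited followers. Such a path exists because a child is reachable. All its nodes except the last have been visited, so the path is determined by what has been read.

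The run ends at a child $c$. Its *record* consists of $s$, $c$, the set $W$ of the other visited nodes, and their neighbor sets. A graph *matches* a record if it has the recorded neighbor sets on $W$ and has $c$ as a child. A matching graph produces the same run. Hence every rooted graph matches exactly one record with start $s$.

*Step 2.* For each record, fix a shortest walk $i_1=s,\dots,i_m=c$ that uses recorded arcs and has node set $W\cup\{c\}$. The run itself shows that such a walk exists. We claim that $m\le T_N$.

Call a node *single* if it occurs exactly once in this walk. Suppose $i_a=i_b$ with $a<b$. Choose $a\le a'<b'\le b$ with $i_{a'}=i_{b'}$ and $b'-a'$ minimal, so that $i_{a'},\dots,i_{b'-1}$ are distinct. Deleting $i_{a'+1},\dots,i_{b'}$ gives a shorter walk with the same ends, which must miss some node. That node is single. Thus a single node lies between any two occurrences of the same node.

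Let there be $r$ single nodes. One of them is $i_m$, so they cut the walk into $r$ pieces, each ending at a single node. Every other node occurs at most once in each piece. Therefore
$$m\le r(1+N-r)\le T_N .$$

*Step 3.* Associate with the record the product of local matrices
$$\prod_{a=1}^{m-1}[\![\,\mathcal N_{i_a}\text{ is as recorded}\,]\!]\,\Delta_{i_ai_{a+1}},$$
or $\Delta_{ss}$ if $m=1$. This matrix sends $\chi$ to the $s$th unit vector if the graph matches the record, and to zero otherwise. By Step 1, the sum over all records satisfies (6). By Step 2, it has a factorization of length $T_N-1$. $\Box$

**Remark 2.** Step 1 is the familiar greedy exploration of a digraph. Step 2 is an open-walk version of the bound of Chang and Tong [10] on closed spanning walks.

The number of records is exponential. To obtain polynomial size, we use the isolation lemma [11], which reads as follows. *If the elements of an $n$-element set receive independent uniform weights in $\{1,\dots,2n\}$, then any given nonempty family of subsets has a unique member of least weight with probability at least $1/2$.* We combine it with a product device from the work of Allender, Reinhardt and Zhou [12].

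**Lemma 3.** Let $i$ be a follower, let $Y_1,\dots,Y_{2N}$ be local matrices with entries in $\{0,1\}$, and let
$$\theta=[\![\,(Y_1\cdots Y_{2N})_{ii}>0\,]\!].$$
Then $\theta\Delta_{ii}$ has size $(O(N^3),O(N^6))$.

*Proof:* A *tour* is a sequence $i_0=i,i_1,\dots,i_{2N}=i$ with $(Y_a)_{i_{a-1}i_a}=1$ for all $a$. Thus $\theta=1$ if and only if a tour exists. A weighting
$$\omega:\{1,\dots,2N\}\times\{1,\dots,N\}\to\{1,\dots,4N^2\}$$
gives a tour the weight $\sum_a\omega(a,i_a)\le8N^3$.

Draw $N^2+1$ independent uniform weightings. For a given graph with $\theta=1$, the probability that none of them has a unique lightest tour is at most $2^{-N^2-1}$. There are at most $2^{N^2}$ graphs. Hence we can fix a list $\Omega$ of $N^2+1$ weightings such that every graph with $\theta=1$ has a unique lightest tour under some $\omega\in\Omega$.

Let $n_{\omega r}$ be the number of tours of weight $r$ under $\omega$. If $\theta=0$, all these numbers vanish. If $\theta=1$, one of them equals $1$. Consequently,

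$$\theta\Delta_{ii}=\Delta_{ii}-\prod_{\omega\in\Omega}\ \prod_{r=1}^{8N^3}\big(\Delta_{ii}-n_{\omega r}\Delta_{ii}\big). \tag{7}$$

To factor $n_{\omega r}\Delta_{ii}$, index blocks by the accumulated weight $k\in\{0,\dots,8N^3\}$. Let $\tilde Y_a$ have as its $(k,k')$ block the local matrix
$$Y_a\operatorname{diag}_j\big([\![\,\omega(a,j)=k'-k\,]\!]\big).$$
The $(i,i)$ entry of the $(0,r)$ block of $\tilde Y_1\cdots\tilde Y_{2N}$ is $n_{\omega r}$. One further factor on each side extracts this entry, so $n_{\omega r}\Delta_{ii}$ has size $(8N^3+1,2N+2)$. The product in (7) has $O(N^5)$ factors, and the result follows. $\Box$

Unlike the programs in [12], our factorizations cannot inspect arbitrary parts of the graph. The counts in (7) can be multiplied only because every tour returns to $i$, so Lemma 3 sees only the strongly connected component of $i$. The next lemma shows that this is enough.

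**Lemma 4.** There is a matrix of size $(O(N^4),O(N^{10}))$ satisfying (6).

*Proof:* Define the local matrices
$$P=\big([\![\,i\to j\,]\!]\big)_{i,j},\qquad Q=I+P,\qquad \Theta_j=\operatorname{diag}(P_{1j},\dots,P_{Nj}).$$
Let $\mathcal K(i)$ be the strongly connected component of $i$ for the arcs $\to$. Then
$$\alpha_{ij}:=[\![\,j\in\mathcal K(i)\,]\!]=[\![\,(Q^N\Delta_{jj}Q^{N-1})_{ii}>0\,]\!].$$

For $\tau=(j,k,h)\in\{1,\dots,N\}^3$, let $\beta_{i\tau}$ indicate that there is a walk of $k$ arcs from $i$ to $j$ that begins with $i\to h$ and stays in $\mathcal K(i)$ before its last step. If $k=1$, then $\beta_{i\tau}=[\![h=j]\!]P_{ij}$, and $\beta_{i\tau}\Delta_{ii}$ is local. If $k\ge2$, then
$$\beta_{i\tau}=[\![\,\big((P\Delta_{hh})P^{k-2}\Theta_jQ^{2N-k}\big)_{ii}>0\,]\!].$$
Put $\gamma_{i\tau}=(1-\alpha_{ij})\beta_{i\tau}$. By Lemma 3, $\gamma_{i\tau}\Delta_{ii}$ has size $(O(N^3),O(N^6))$.

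Now let the graph be rooted. If $i$ is a child, all $\gamma_{i\tau}$ vanish, and we set $\pi(i)=i$. Otherwise, $\mathcal K(i)$ contains no child, so some arc leaves it and some $\gamma_{i\tau}$ equals $1$. Let $(j(i),k(i),\pi(i))$ be the lexicographically first such $\tau$.

The node $j(i)$ is the least node outside $\mathcal K(i)$ that receives an arc from $\mathcal K(i)$, so it is the same throughout the component. If $k(i)=1$, then $\pi(i)=j(i)$ lies outside the component. If $k(i)>1$, then $\pi(i)\in\mathcal K(i)$ and $k(\pi(i))<k(i)$. Since a walk cannot re-enter a component, the iteration of $\pi$ never repeats a non-child. Hence $\pi^{N-1}(i)$ is a child.

It remains to factor the matrix of $\pi$. Let
$$J_{i\tau}=I+\gamma_{i\tau}\Delta_{ii}\,(P_{ih}\Delta_{ih}-\Delta_{ii}).$$
If $\gamma_{i\tau}=0$, then $J_{i\tau}=I$. If $\gamma_{i\tau}=1$, then $h\neq i$ and $\Delta_{ii}J_{i\tau}=\Delta_{ih}$. Moreover, $\Delta_{ih}J_{i\tau'}=\Delta_{ih}$ for all $\tau'$ whenever $h\ne i$. Taking the products in lexicographic order, we get
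$$\Pi:=\sum_{i=1}^N\Delta_{ii}\prod_\tau J_{i\tau}=\sum_{i=1}^N\Delta_{i\pi(i)} .$$
Thus $\Pi$ has size $(O(N^4),O(N^9))$, and $M=\Pi^{N-1}$ satisfies (6). $\Box$

## IV. Main Result

Two of our lower bounds use the following standard fact, which underlies the theorem of Alon and Füredi [13].

**Lemma 5.** Let $f:\{0,1\}^k\to\mathbb C$ be a sum of functions, each independent of at least one variable. If $f(\epsilon)=c$ for all $\epsilon\ne0$, then $f(0)=c$.

*Proof:* The functional $f\mapsto\sum_\epsilon(-1)^{\epsilon_1+\dots+\epsilon_k}f(\epsilon)$ annihilates every function that is independent of some variable. Applying it to $f-c$ gives $f(0)-c=0$. $\Box$

For $1\le k<N$ and $\epsilon\in\{0,1\}^k$, define the graph $\mathcal G_\epsilon$ by

$$\mathcal N_j=\begin{cases}\{0\},&\epsilon_j=1\\ \{k+1\},&\epsilon_j=0\end{cases}\ \ (j\le k),\qquad \mathcal N_i=\{i+1\}\ \ (k<i<N),\qquad \mathcal N_N=\{1,\dots,k\}. \tag{8}$$

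It is rooted if and only if $\epsilon\neq0$. Since gains are assigned locally, (5) is defined on $\mathcal G_0$ as well.

**Theorem 1.** For all $N\ge2$ and $q\ge1$, the least settling time of a nonadaptive distributed observer is $\lfloor (N+1)^2/4\rfloor$.

*Proof:* Lemmas 1 and 2, with $R=I$, give an observer with settling time $T_N$.

Conversely, suppose an observer has settling time $T<T_N$. Take $k=\lfloor(N+1)/2\rfloor$ in (8), so that $k(N-k+1)=T_N$. Let $S=I$, let $v$ be the first unit vector, and start all $z_i$ at zero. Set the gain on an absent link to zero. Then the gains of follower $j\le k$ depend only on $\epsilon_j$, and the other gains do not depend on $\epsilon$.

Let $f(\epsilon)$ be the first component of $\eta_{k+1}(T)$. Expanding (5) expresses $\eta_{k+1}(T)$ as a sum of terms
$$\Gamma_{i_1}\Phi_{i_1i_2}\cdots\Phi_{i_{m-1}i_m}\Phi_{i_m0}\,v,\qquad i_1=k+1,\quad m\le T,$$
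where $i_{a+1}$ either equals $i_a$ or is a neighbor of $i_a$ in some $\mathcal G_\epsilon$.

To reach each new node of $\{1,\dots,k\}$, such a sequence must make a fresh pass through $k+1,\dots,N$. A sequence containing all of $1,\dots,k$ therefore has $m\ge k(N-k+1)>T$. Hence every term is independent of some $\epsilon_j$.

Since $f(\epsilon)=1$ for $\epsilon\ne0$, Lemma 5 gives $f(0)=1$. But $\mathcal G_0$ has no child, so $f(0)=0$, a contradiction. $\Box$

**Remark 3.** The same proof applies to time-varying gains. In contrast, a nonlinear observer settles in $N$ steps by the usual hop-count rule [14]. Each follower keeps $(h_i,S_i,\eta_i)$ with $h_i\ge1$, and the leader has $(0,S,v)$. Follower $i$ selects a neighbor $j$ with least $h_j$ and adopts $(h_j+1,S_j,S_j\eta_j)$. At time $t$, any triple not originating from the leader has $h>t$, while $h_i(t)\le N$ for $t\ge N$. Linearity therefore costs a factor of about $N/4$ in time.

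To bound the order from below, we use sinusoidal leaders. For $q\ge2$ and $|\lambda|=1$, let
$$S_\lambda=\operatorname{diag}\left(\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix},I_{q-2}\right),\qquad v(t)=\lambda^t\operatorname{col}(1,\sqrt{-1},0,\dots,0).$$
This $v$ solves (1) with $S=S_\lambda$, and complex trajectories are admissible by linearity.

A bounded trajectory $z$ of an autonomous linear time-invariant system is a sum of pure oscillations and a decaying term. It therefore has an *amplitude*
$$\hat z=\lim_{n\to\infty}\frac1n\sum_{t<n}\lambda^{-t}z(t).$$
A forward shift multiplies the amplitude by $\lambda$, and a signal tending to zero has amplitude zero. Hence every nonadaptive distributed observer satisfies

$$\lambda\hat z_i=\Phi_{ii}\hat z_i+\sum_{j\in\mathcal N_i}\Phi_{ij}\hat z_j,\qquad \gamma_i\hat z_i=1, \tag{9}$$

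where $\gamma_i$ now denotes the first row of $\Gamma_i$.

**Theorem 2.** There is a nonadaptive distributed observer of order $O(qN^{14})$ and settling time $O(N^{10})$. If $q\ge2$, every nonadaptive distributed observer has order at least $N-1$, even if it converges only asymptotically.

*Proof:* The first statement follows from Lemmas 1 and 4.

For the second, take $k=N-1$ in (8). For $j<N$, let $\Phi_{jj},\Phi_{jN}$ denote the gains used when $\epsilon_j=0$. Neither these gains nor those of follower $N$ depend on $S$. Choose $\lambda$ on the unit circle that is not an eigenvalue of any $\Phi_{jj}$, $j<N$, or of the state matrix of (5) on $\mathcal G_0$. Take $S=S_\lambda$ and start all $z_i$ at zero.

If $\epsilon_j=1$, follower $j$ hears only the leader, so its amplitude is a vector $\zeta_j$ independent of the other bits. If $\epsilon_j=0$, then $\hat z_j=(\lambda I-\Phi_{jj})^{-1}\Phi_{jN}\hat z_N$. Define the $d\times d$ matrix
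$$\Lambda(\epsilon)=\lambda I-\Phi_{NN}-\sum_{j<N}\Phi_{Nj}\Big((1-\epsilon_j)(\lambda I-\Phi_{jj})^{-1}\Phi_{jN}+\epsilon_j\zeta_j\gamma_N\Big).$$
For $\epsilon\ne0$, (9) gives $\Lambda(\epsilon)\hat z_N=0$ with $\hat z_N\neq0$, so $\det\Lambda(\epsilon)=0$. On the other hand, $\det\Lambda(0)\ne0$ by the Schur complement formula and the choice of $\lambda$.

The function $\det\Lambda$ is a polynomial of degree at most $d$ in $\epsilon$. If $d<N-1$, each of its monomials omits a variable, which contradicts Lemma 5. $\Box$

Thus, for $q\ge2$, no fixed order serves networks of all sizes, whereas (2) has order $q^2+q$ for every $N$.

We next show that polynomial order is impossible for anonymous followers. The following count adapts a construction of Abrams, Landau, Pommersheim and Srivastava [15] to spectral radii.

**Lemma 6.** The $4n\times4n$ matrices with entries in $\{0,1\}$ and zero diagonal have at least $2^{n^2-1}$ distinct spectral radii.

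*Proof:* Form a digraph with a node $o$, layers $V_1,\dots,V_n$ of two nodes each, and nodes $b_1,\dots,b_{2n-1}$. Include all arcs from $o$ to $V_1$, all arcs from $V_k$ to $V_{k+1}$, and the directed path $b_{2n-1},\dots,b_1,o$. Choose bits $\delta_{jk}$, $1\le j,k\le n$, with $\delta_{n1}=1$. Whenever $\delta_{jk}=1$, add arcs from both nodes of $V_k$ to $b_{n+j-k}$.

Every cycle contains $o$ and has length $n+j+1$ for some $j\in\{1,\dots,n\}$. The number of cycles of that length is $c_j=\sum_k\delta_{jk}2^k$. Since no two cycles are disjoint, the adjacency matrix has characteristic polynomial
$$\mu^{2n-1}\Big(\mu^{2n+1}-\sum_{j=1}^nc_j\mu^{n-j}\Big).$$

By the Perron–Frobenius theorem, the spectral radius is a root of the second factor. All $c_j$ are even and $c_n\equiv2\pmod4$, so this factor is irreducible over $\mathbb Q$ by Eisenstein's criterion. Different choices of bits give different monic irreducible polynomials, and these have no common root. $\Box$

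**Theorem 3.** Let $q\ge2$ and $N\ge8$. The least order $d$ of an anonymous nonadaptive distributed observer satisfies
$$2^{\lfloor N/8\rfloor^2-1}\le d\le q\big(2N\,2^{N^2}+1\big).$$

*Proof:* *Upper bound.* Let $H_{ii}=|\mathcal N_i|$ and $H_{ij}=-[\![j\in\mathcal N_i]\!]$ for $j\ne i$. Then $H$ is local and $H\mathbf 1=\chi$. On a rooted graph, $H$ is nonsingular [1, Lemma 1]. Define a polynomial $r$ by
$$1-\mu r(\mu)=\prod_{\mathcal G\text{ rooted}}\det\big(I-\mu H(\mathcal G)^{-1}\big).$$
By the Cayley–Hamilton theorem, $r(H)H=I$ on every rooted graph, so $r(H)$ satisfies (6). Horner's rule factors $r(H)$ with size $(2,N2^{N^2})$, using only multiples of $I$ and $H$ as blocks. The observer given by Lemma 1 is therefore anonymous.

*Lower bound.* Let $n=\lfloor N/8\rfloor$ and $m=4n$. Let $G$ be any $m\times m$ matrix with entries in $\{0,1\}$ and zero diagonal. Give followers $m+1,\dots,N$ the neighbor set $\{0\}$; there are at least $m$ of them. Give follower $i\le m$ the neighbors $\{j:G_{ij}=1\}$ together with $m-(G\mathbf 1)_i\ge1$ children. The resulting graph is rooted.

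Followers $1,\dots,m$ each have $m$ neighbors. They therefore share a self gain $\Phi$, a neighbor gain $\Psi$ and a first output row $\gamma$, all independent of $G$ and $S$. Choose $|\lambda|=1$ with $\lambda\notin\sigma(\Phi+m\Psi)$, take $S=S_\lambda$, and start from zero. The children have a common amplitude $\zeta$, independent of $G$, and (9) becomes
$$\lambda\hat z_i=\Phi\hat z_i+\Psi\sum_jG_{ij}\hat z_j+\big(m-(G\mathbf 1)_i\big)\Psi\zeta,\qquad\gamma\hat z_i=1 .$$

Let $\mu$ be the spectral radius of $G$, and choose $y\ge0$ with $y^TG=\mu y^T$ and $y^T\mathbf 1=1$. Then $\bar z=\sum_iy_i\hat z_i$ satisfies $\gamma\bar z=1$ and
$$\big(\lambda I-\Phi-\mu\Psi-(m-\mu)\Psi\zeta\gamma\big)\bar z=0 .$$
The determinant of this matrix is a polynomial in $\mu$ of degree at most $d$ whose coefficients do not depend on $G$. It is nonzero at $\mu=m$, and it vanishes at the spectral radius of every $G$. Lemma 6 gives $d\ge2^{n^2-1}$. $\Box$

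We now return to Problem 1. The feedforward gain of [3] depends on $S$. We replace it by a stable plant inverse driven by previewed data, as in classical preview tracking [16].

**Theorem 4.** Let Assumptions 1–4 hold. Suppose all followers know an integer $n\ge\max_in_i$ and a real polynomial $b$ such that $b(S)$ is nonsingular and no $b(\lambda)/\det\Sigma_i(\lambda)$ has a pole in $|\lambda|\ge1$. Then Problem 1 is solvable, and no follower needs any further data about the other plants.

Such a polynomial always exists: by Assumption 3, $b=\prod_i\det\Sigma_i$ is one. If all followers are minimum phase, one may take $b=1$.

*Proof:* Let $\nu=n+\deg b$. Apply Lemma 1, together with Lemma 2 or Lemma 4, to $R=\operatorname{col}(I,S^\nu b(S)^{-1})$. From some time $T$ on, follower $i$ has the outputs
$$\eta_i(t)=v(t),\qquad\eta_i'(t)=b(S)^{-1}v(t+\nu).$$
Define
$$W_i(\lambda)=-\lambda^{-\nu}b(\lambda)\Sigma_i(\lambda)^{-1}\operatorname{col}(E_i,F_i).$$
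The entries of the adjugate of $\Sigma_i$ have degree at most $n_i$, so $W_i$ is proper. It is stable by the hypothesis on $b$, and it does not involve $S$.

Let $\operatorname{col}(\bar x_i,\bar u_i)$ be the output of a minimal realization of $W_i$ driven by $\eta_i'$. For $t\ge T+\nu$, the finite impulse response filter $\lambda^{-\nu}b(\lambda)$ maps $\eta_i'$ to $v$. Since $\Sigma_iW_i=-\lambda^{-\nu}b\operatorname{col}(E_i,F_i)$, the equations

$$\bar x_i(t+1)=A_i\bar x_i+B_i\bar u_i+E_iv,\qquad 0=C_i\bar x_i+D_i\bar u_i+F_iv \tag{10}$$

then hold up to exponentially decaying terms, which come from the initial state of the realization.

Choose $K_i,K_i'$ such that $A_i+B_iK_i$ and $A_i+K_i'C_{mi}$ are Schur, and let
$$\begin{aligned}u_i&=\bar u_i+K_i(\xi_i-\bar x_i),\\ \xi_i(t+1)&=A_i\xi_i+B_iu_i+E_i\eta_i+K_i'(C_{mi}\xi_i+D_{mi}u_i+F_{mi}\eta_i-y_{mi}).\end{aligned}$$
The overall law has the form (4).

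For $t\ge T$, the error $\xi_i-x_i$ evolves under $A_i+K_i'C_{mi}$, so it decays exponentially. By (10), $x_i-\bar x_i$ evolves under $A_i+B_iK_i$ with an exponentially decaying input. Hence $x_i-\bar x_i\to0$ and $u_i-\bar u_i\to0$, and (10) gives $e_i\to0$. If $v$ is bounded, so are the states of the nilpotent observer and the stable filters, and hence so are $x_i$ and $\xi_i$. $\Box$

The knowledge of $b$ cannot be dropped, even on a known chain.

**Theorem 5.** Let $N=q=2$, $\mathcal N_1=\{0\}$ and $\mathcal N_2=\{1\}$. Fix the plant of follower 1 and a law (4) of fixed order for it, whose gains are arbitrary functions of $S$. Let follower 2 be
$$x_2(t+1)=u_2,\qquad e_2=u_2-ax_2-[1\ \ 0]v,\qquad y_{m2}=\operatorname{col}(x_2,v),$$
where $a>1$. Then only finitely many values of $a$ admit a law (4) for follower 2, independent of $S$, that meets the objectives of Problem 1 for all $S_\lambda$, $|\lambda|=1$.

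Here $\det\Sigma_2(\lambda)=a-\lambda$, so follower 2 satisfies Assumptions 2 and 3 for every $a>1$.

*Proof:* Call $a$ *feasible* if such a law exists. The closed loop of follower 2 is then a linear system, independent of $S$, with input $f=\operatorname{col}(\psi_1,y_{m1},v)$ of fixed dimension $r$. Its trajectories are bounded when $v=0$ and follower 1 is at rest. Hence its transfer function $V_a$ from $f$ to $u_2$ lies in $\mathcal R^{1\times r}$, where $\mathcal R$ is the ring of rational functions with no finite pole in $|\lambda|>1$.

Let $\hat f(\lambda)$ be the amplitude of $f$ when $S=S_\lambda$ and follower 1 starts from zero. It does not depend on $a$. From $\hat e_2=0$ and $\lambda\hat x_2=\hat u_2$, we obtain

$$V_a(\lambda)\hat f(\lambda)=\hat u_2=\frac{\lambda}{\lambda-a} \tag{11}$$

for all but finitely many $\lambda$ on the unit circle.

The ring $\mathcal R$ is a localization of $\mathbb C[\lambda]$, so it is Noetherian. The submodule generated by all feasible $V_a$ is therefore generated by finitely many of them, say $V_{a_1},\dots,V_{a_p}$. For feasible $a$, write $V_a=\sum_j\rho_jV_{a_j}$ with $\rho_j\in\mathcal R$. By (11),
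$$\frac{\lambda}{\lambda-a}=\sum_{j=1}^p\rho_j(\lambda)\frac{\lambda}{\lambda-a_j}$$
at infinitely many points, and hence identically. The left side has a pole at $a$, while no $\rho_j$ does. Thus $a\in\{a_1,\dots,a_p\}$. $\Box$

## V. An Example

Take $N=3$ and $k=2$ in (8). Follower 3 hears followers 1 and 2. Each of these hears either the leader or follower 3, and follower 3 does not know which. The proof of Theorem 1 shows that no linear observer settles in fewer than $T_3=4$ steps on all three rooted graphs of this family.

The following observer attains the bound on this family. Subscripts indicate which follower stores a variable. For $j=1,2$, let
$$p_j(t+1)=\epsilon_jS^3v,\qquad p_3(t+1)=p_1+p_2,\qquad \eta_j(t+1)=\epsilon_jSv+(1-\epsilon_j)p_3 .$$
A child is exact from $t=1$. If $\epsilon_j=0$, the other of followers 1 and 2 is the only child. Then $p_3(t)=v(t+1)$ for $t\ge2$, and $\eta_j(t)=v(t)$ for $t\ge3$.

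Follower 3 cannot use $p_3$, which equals $2v(t+1)$ when both of its neighbors are children. It uses instead
$$\begin{aligned}r_2(t+1)&=\epsilon_2S^4v,& r_3(t+1)&=r_2,\\ r_1(t+1)&=\epsilon_1S^2v+(1-\epsilon_1)r_3,&\eta_3(t+1)&=r_1 .\end{aligned}$$
The value sent by follower 2 makes a detour through follower 1, which discards it if it is itself a child. Exactly one copy arrives, and $\eta_3(t)=v(t)$ for $t\ge4$.

Now give the followers the plants of the example in [3]:
$$x_i(t+1)=\begin{bmatrix}0&1\\0&0\end{bmatrix}x_i+\begin{bmatrix}0\\1\end{bmatrix}u_i+\begin{bmatrix}0&2i-1\\0&1\end{bmatrix}v,\qquad e_i=[1\ \ 0](x_i-v).$$
Here $\det\Sigma_i=1$. Run three copies of the observer, with the children using $v$, $Sv$ and $S^2v$ as inputs, and call the outputs $\eta_i^{(0)},\eta_i^{(1)},\eta_i^{(2)}$. The law
$$u_i=[1\ \ 0]\,\eta_i^{(2)}-[0\ \ 2i-1]\,\eta_i^{(1)}-[0\ \ 1]\,\eta_i^{(0)}$$
gives $e_i(t)=0$ for $t\ge6$, for every $S$ and every initial state.

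## VI. Conclusion

On static rooted networks of known size, a linear time-invariant observer can recover the leader's state although only the children of the leader know $S$. Its optimal settling time is $\lfloor(N+1)^2/4\rfloor$. For fixed $q\ge2$, its least order is polynomially bounded for labeled followers and is $2^{\Theta(N^2)}$ for anonymous ones. Two advantages of adaptation cannot be reproduced by linear time-invariant laws: an order independent of $N$, and regulation of followers whose unstable zeros are unknown to the others.

Our constructions assume exact gains and synchronous updates, and the polynomial one is an existence result with a large exponent. We have not closed the gap between $N-1$ and $O(qN^{14})$, nor decided whether polynomial order and the optimal settling time can be achieved together.
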